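\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\av}[3]{\langle #1\rangle_{#2,#3}}

\begin{document}

\title{The Density Ratio Exponent under Covariate Shift:\\ Necessary Mass Conditions, and Minimax Rates without Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source density $p$ and a target density $q$ have \emph{density ratio exponent} $\gamma$ if $\int q/p^\gamma<\infty$. The known regression rates in terms of $\gamma$ impose a minimal and a maximal mass property on both densities. We determine how much of this is needed, for bounded $\beta$-H\"older regression functions on $\RR^d$ with any $\beta>0$, Gaussian noise and expected squared loss on the target. Let $r=2\beta/(2\beta+d)$. A bounded source density gives the rate $n^{-r}$ on all target densities with exponent $r$, bounded or not, if and only if it has the minimal mass property. A bounded target density that admits a source with exponent $r$ is learnt at this rate from all such sources if and only if it satisfies a weak reverse H\"older inequality. Either condition alone replaces all four mass properties. If neither is assumed, then for bounded densities and a target with tail exponent $s\in(0,1]$, the exponent $\gamma$ in the minimax rate drops to $\gamma s/(\gamma+s)$. In both situations we find the worst-case two-sample minimax risk up to constant factors. One estimator, which depends only on $\beta$, attains all the upper bounds.
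\end{abstract}

\section{Introduction}\label{sec.intro}

In transfer learning, a predictor is trained mostly on data from a \emph{source} distribution and is then judged on a \emph{target} distribution. Under \emph{covariate shift} \cite{Shi}, the two share a regression function and differ only in their covariate distributions $P$ and $Q$. How useful the source is then depends on how well $P$ covers the regions that matter to $Q$.

On bounded domains, this coverage is measured by the transfer exponent \cite{KM} or by the similarity measure of \cite{PMW}. For unbounded domains, Zamolodtchikov and Hang \cite{ZH} proposed the \emph{density ratio exponent}, a number $\gamma$ such that $\int q/p^\gamma<\infty$. For $\beta$-H\"older functions with $\beta\le1$, their local $k$-nearest neighbour regressor ($k$-NN) has error $(\log n/n)^{\gamma\wedge r}$ with high probability, where $n$ is the source sample size and $r=2\beta/(2\beta+d)$. Zamolodtchikov \cite{Z} later found the minimax exponents when $m$ target observations are also available, with upper bounds that lose logarithmic factors. His rates include a regime in which the two samples together beat each of them, as seen earlier for power-law sources on an interval \cite{SZ,ZY}.

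The integral $\int q/p^\gamma$ ignores geometry: it does not change if both densities are rearranged by the same volume-preserving map. Both \cite{ZH} and \cite{Z} supply the geometry through four assumptions. Each of $P$ and $Q$ has a \emph{minimal} and a \emph{maximal mass property}, so that the mass of a small ball is comparable to its volume times the density at its centre. This excludes Gaussian designs and densities with power-type zeros. Weakening the maximal mass property is proposed as a problem in \cite{ZH}, and \cite{Z} leaves open both the optimal assumptions and the exact rates.

Some weakenings are known for related problems. In classification without shift, Gadat, Klein and Marteau \cite{GKM} study the role of minimal mass and tail assumptions for uniform consistency. Reeve, Cannings and Samworth \cite{RCS} treat transfer classification with $\beta\le1$ through tail conditions on lower densities such as $\inf_{t<1}P\{B(x,t)\}/t^d$. Their approach already indicates that, for $\beta\le1$, a source with the minimal mass property needs no maximal one. Viel \cite{V} estimates a target mean under a minimal mass property for the source and a maximal one for the target, and under more general conditions on balls. These works do not say which conditions are necessary for the density ratio exponent to govern the risk, or what the rate is in their absence.

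This article answers both questions. All results concern bounded H\"older functions of arbitrary smoothness $\beta>0$, and the lower bounds use Gaussian noise.

\textit{$(i)$} We characterise the bounded source densities for which exponent $r$ gives the rate $n^{-r}$ whatever the target density, and the bounded target densities for which it does so whatever the source. For sources the condition is the minimal mass property. For targets that admit some source with exponent $r$, it is a strictly weaker reverse H\"older inequality. In particular, a regular target makes every regularity assumption on the source unnecessary.

\textit{$(ii)$} For bounded densities with neither condition, we show that $\gamma$ must be replaced in the minimax rate by the number $\gamma_s$ given by
\[
\frac1{\gamma_s}=\frac1\gamma+\frac1s ,
\]
where $s\in(0,1]$ is a tail exponent of the target. The maximal mass property does not prevent this loss.

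\textit{$(iii)$} Over the classes with and without a mass condition, we determine the two-sample minimax risk in expectation up to constants, including at the critical exponents. For $\gamma\le r$ we also show that the logarithm in the one-sample bound of \cite{ZH} is unavoidable, uniformly over the class, at the confidence level used there.\\

\noindent\textbf{Paper organization.} Section~\ref{sec.prelims} sets out the model, the mass conditions and the estimator. The results are in Section~\ref{sec.results}, the ideas of the proofs in Section~\ref{sec.outline}, and remaining questions in Section~\ref{sec.conclusion}. The appendix contains complete proofs.

\section{Preliminaries}\label{sec.prelims}

\noindent\textbf{Notations.} The Euclidean norm is $\|\cdot\|$, closed balls are $B(x,t)$, and $|E|$ is the Lebesgue measure of $E$. Cubes are half-open and parallel to the axes. A cube $A$ has side $h_A$, and $\lambda A$ is the concentric cube of side $\lambda h_A$. The letter $U$ is reserved for the lattice cubes $z+[0,1)^d$, $z\in\mathbb Z^d$. For a function $u\ge0$ and $0<\alpha<\infty$, we write
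\[
\av{u}{\alpha}{A}:=\Big(\frac1{|A|}\int_Au^\alpha\Big)^{1/\alpha},\qquad \av{u}{\infty}{A}:=\operatorname*{ess\,sup}_Au .
\]
The distributions $P$ and $Q$ always have Lebesgue densities $p$ and $q$. Constants $c,C>0$ may change from line to line and never depend on the sample sizes.\\

\noindent\textbf{Nonparametric regression model under covariate shift.} Fix $\beta,F,L,\sigma>0$ and put
\[
r:=\frac{2\beta}{2\beta+d},\qquad \ell:=\lceil\beta\rceil-1 .
\]
Let $\Pi$ be the space of polynomials on $\RR^d$ of degree at most $\ell$.

\begin{definition}[H\"older class]
The class $\mH_\beta(F,L)$ consists of the $C^\ell$ functions $f\colon\RR^d\to[-F,F]$ such that $|f(y)-f_x(y)|\le L\|y-x\|^\beta$ for all $x,y$, where $f_x\in\Pi$ is the Taylor polynomial of $f$ at $x$.
\end{definition}

For $\beta\le1$ this is the class of \cite{ZH}. We observe $n+m$ independent pairs $(X_i,Y_i)$. The first $n$ covariates have law $P$, the other $m$ have law $Q$, and
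\[
Y_i=f(X_i)+\varepsilon_i,\qquad f\in\mH_\beta(F,L),
\]
with $\varepsilon_i\sim N(0,\sigma^2)$ independent of $X_i$. The upper bounds use only that the noise is centred with variance at most $\sigma^2$. The minimax risk of a pair is
\[
R_{n,m}(P,Q):=\inf_{\tilde f}\sup_{f\in\mH_\beta(F,L)}\E\int(\tilde f-f)^2\,dQ,\qquad R_n:=R_{n,0}.
\]
The estimators in this infimum may depend on $P$ and $Q$.\\

\noindent\textbf{Density ratio exponent and mass conditions.} Following \cite{ZH}, the pair $(P,Q)$ has density ratio exponent $\gamma>0$ if
\[
T_\gamma(P,Q):=\int\frac{q}{p^\gamma}<\infty\qquad(0/0:=0).
\]

\begin{definition}[Mass conditions]
Let $u$ be a density and $K>0$. We say that $u$, or its distribution, has the \emph{minimal mass property} with constant $K$ if
\begin{equation}\label{mMP}
\av{u}{\infty}{A}\le K\av{u}{1}{2A}\quad\text{for all cubes $A$ with }h_A\le1.\tag{mMP}
\end{equation}
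It has the \emph{averaged mass property} with constant $K$ if
\begin{equation}\label{aMP}
\av{u}{1}{A}\le K\av{u}{1/2}{2A}\quad\text{for all cubes $A$ with }h_A\le1.\tag{aMP}
\end{equation}
It has the \emph{maximal mass property} with constant $K$ if
\begin{equation}\label{MMP}
\int_{B(x,t)}u\le Ku(x)t^d\quad\text{whenever }u(x)>0\text{ and }0<t\le1.\tag{MMP}
\end{equation}
\end{definition}

In \cite{ZH} the minimal mass property reads $\int_{B(x,t)}u\ge a_-u(x)t^d$ for all $x$ and all $t\le r_-$. That form implies \eqref{mMP}. Conversely, \eqref{mMP} implies that form once $u$ is set to zero off its Lebesgue points. Condition \eqref{aMP} is a weak reverse H\"older inequality, a local form of Sawyer's weak $A_\infty$ condition \cite{Saw}. It follows from \eqref{mMP} by Lemma~\ref{lem.self}.

\begin{example}
A bounded, radially non-increasing density satisfies \eqref{mMP}, because $B(x,t)$ contains a ball of radius $t/2$ lying in $B(0,\|x\|\vee t/2)$. This covers the Gaussian density, which violates \eqref{MMP}. On $\RR$, consider $u(x)\propto1\wedge\big(e^{-|x|}\operatorname{dist}(x,\mathbb Z)^{-1/2}\big)$. Its mean over any interval of length at most $2$ is comparable to its infimum there, so it satisfies \eqref{aMP}. It violates \eqref{mMP} near large integers.
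\end{example}

We measure the tail of the target by
\[
M_s(Q):=\sum_{U:\,Q(U)>0}Q(U)^{1-s},\qquad 0<s\le1 .
\]
Thus $M_1(Q)<\infty$ means that $Q$ has bounded support. For $s=\rho/(\rho+d)$, H\"older's inequality shows that a moment of order greater than $\rho$ makes $M_s(Q)$ finite. If $Q$ satisfies \eqref{aMP}, then Jensen's inequality and Lemma~\ref{lem.self} show that $M_s(Q)$ is comparable to the pseudo-moment $\int q^{d/(\rho+d)}$ of \cite{ZH}. Without a mass condition the pseudo-moment guarantees no polynomial rate; see Example~\ref{ex.horn}.

\begin{definition}[Classes of pairs]
The class $\mC=\mC(\gamma,s,K)$ consists of the pairs $(P,Q)$ with
\[
\|p\|_\infty\vee\|q\|_\infty\vee T_\gamma(P,Q)\vee M_s(Q)\le K .
\]
The subclass $\mC_{\rm reg}$ consists of those pairs for which $P$ satisfies \eqref{mMP} \emph{or} $Q$ satisfies \eqref{aMP}, with constant $K$.
\end{definition}

\noindent\textbf{The estimator.} We use the classical minimax linear estimator \cite{SY,Don}, conditionally on the covariates. For points $z=(z_1,\dots,z_N)$ and weights $w\in\RR^N$, let
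\begin{equation}\label{eq.J}
J(w;x,z):=\sum_iw_i^2+\sup_{g\in\mH_\beta(1,1)}\Big(g(x)-\sum_iw_ig(z_i)\Big)^2,\qquad V(x;z):=\min_wJ(w;x,z).
\end{equation}
The class $\mH_\beta(1,1)$ is bounded and equicontinuous, so $J$ is continuous. It is strictly convex in $w$ and equals $1$ at $w=0$. Hence the minimiser $w(x;z)$ is unique, lies in the unit ball, and is continuous in $(x,z)$. We set
\[
\wh f(x):=\sum_{i=1}^{n+m}w_i(x;X_1,\dots,X_{n+m})\,Y_i,\qquad
\wh R_{n,m}(P,Q):=\sup_{f\in\mH_\beta(F,L)}\E\int(\wh f-f)^2\,dQ,
\]
and $\wh R_n:=\wh R_{n,0}$. The estimator depends on no parameter other than $\beta$, and $R_{n,m}\le\wh R_{n,m}$.

\section{Theoretical Results}\label{sec.results}

\noindent\textbf{Necessary and sufficient mass conditions.}

\begin{theorem}\label{th.char}
\begin{enumerate}
\item[$(i)$] Let $P$ have a bounded density. The following are equivalent.
\begin{enumerate}
\item[(a)] $P$ satisfies \eqref{mMP} with some constant.
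\item[(b)] For each $\gamma\in(0,r]$ there is a $C$ such that $\wh R_n(P,Q)\le C\,T_\gamma(P,Q)\,n^{-\gamma}$ for all $Q$ and all $n\ge1$.
\item[(c)] $R_n(P,Q)=O(n^{-r})$ for every $Q$, with bounded or unbounded density, such that $T_r(P,Q)<\infty$.
\end{enumerate}
\item[$(ii)$] Let $Q$ have a bounded density with $\int q^{1/(1+r)}<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] $Q$ satisfies \eqref{aMP} with some constant.
\item[(b)] For each $\gamma\in(0,r]$ there is a $C$ such that $\wh R_n(P,Q)\le C\,T_\gamma(P,Q)\,n^{-\gamma}$ for all $P$ and all $n\ge1$.
\item[(c)] $R_n(P,Q)=O(n^{-r})$ for every $P$ with bounded density such that $T_r(P,Q)<\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The integrability assumption in $(ii)$ says only that some source with exponent $r$ exists. Indeed $\int q^{1/(1+r)}\le T_r(P,Q)^{1/(1+r)}$, with equality for $p\propto q^{1/(1+r)}$.

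If condition (a) fails, the proof produces one fixed partner with exponent $r$ for which $\limsup_nn^rR_n(P,Q)=\infty$. No estimator then reaches the rate $n^{-r}$, even if it knows both densities. If (a) holds, the partner is unrestricted. For a Gaussian target, for instance, (b) applies to sources that oscillate at all scales or concentrate near algebraic surfaces. The two conditions do not depend on $\beta$.

Part $(ii)$ has a counterpart in harmonic analysis. Cruz-Uribe and Neugebauer \cite{CN} show that $A_\infty$ characterises the weighted inequalities for the reciprocal of the minimal operator, which takes the infimum of the averages of a function over cubes containing a point.\\

\noindent\textbf{Two-sample rates with and without a mass condition.} For $a,s>0$ and integers $n,m\ge0$, define, with $0^{-a}:=\infty$,
\[
\Psi_{a,s}(n,m):=\sup_{0<t\le1}\ t^r\min\big\{1,(nt)^{-a},(mt)^{-s}\big\}.
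\]
For $n\ge1$ we have $\Psi_{a,s}(n,0)=n^{-(a\wedge r)}$. For $n,m\ge1$,
\[
\Psi_{a,s}(n,m)=
\begin{cases}
n^{-a\frac{r-s}{a-s}}\,m^{-s\frac{a-r}{a-s}}&\text{if }(a-r)(s-r)<0\text{ and $m$ lies between $n$ and }n^{a/s},\\
n^{-(a\wedge r)}\wedge m^{-(s\wedge r)}&\text{otherwise.}
\end{cases}
\]
With $a=\gamma$, this is the rate identified in \cite{Z}.

\begin{theorem}\label{th.rates}
Let $\gamma>0$, $s\in(0,1]$ and $K\ge4^{d+\gamma}$. Put
\[
\gamma_s:=\frac{\gamma s}{\gamma+s},\qquad s_\gamma:=s\vee\frac{\gamma}{1+\gamma}.
\]
There are $c,C>0$, depending only on $\beta,d,F,L,\sigma,\gamma,s,K$, such that the following hold for all $n,m\ge0$.
\begin{enumerate}
\item[$(i)$] Without a mass condition,
\[
c\,\Psi_{\gamma_s,s}(n,m)\le\sup_{\mC}R_{n,m}\le\sup_{\mC}\wh R_{n,m}\le C\,\Psi_{\gamma_s,s}(n,m).
\]
The lower bound remains true if $P$ and $Q$ must both satisfy \eqref{MMP} with constant $K$.
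\item[$(ii)$] With one mass condition,
\[
c\,\Psi_{\gamma,s_\gamma}(n,m)\le\sup_{\mC_{\rm reg}}R_{n,m}\le\sup_{\mC_{\rm reg}}\wh R_{n,m}\le C\,\Psi_{\gamma,s_\gamma}(n,m).
\]
The lower bound remains true if $P$ and $Q$ must both satisfy \eqref{mMP} and \eqref{MMP} with constant $K$.
\end{enumerate}
\end{theorem}

Part $(ii)$ shows that the rate of \cite{Z} holds under one mass condition instead of four, for every $\beta$, and without logarithms. The exponent $s_\gamma$ appears because, on $\mC_{\rm reg}$, the density ratio exponent itself limits the tail of $Q$.

Part $(i)$ gives the price of dropping that last condition. Take $m=0$ and $s=\rho/(\rho+d)$. On $\mC_{\rm reg}$, the rate $n^{-r}$ is attainable exactly when $\gamma\ge r$, whatever the value of $\rho$. On $\mC$, it is attainable exactly when
\[
\frac1\gamma+\frac d\rho\le\frac d{2\beta}.
\]
As $\gamma\to\infty$, the boundary tends to the threshold $\rho=2\beta$ of \cite{KKW} for regression without shift. For targets with bounded support we get $\gamma_s=\gamma/(\gamma+1)$. This is the exponent that \cite{ZH} obtains for the \emph{standard} $k$-NN regressor under all four mass properties. Without them, no estimator has a better worst-case exponent.

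The lower bounds in Theorem~\ref{th.rates} use pairs that depend on $n$ and $m$. The same loss occurs for a simple fixed pair.

\begin{example}[A horn]\label{ex.horn}
Let $d=2$, $a>1$ and $b\ge0$. Let $Q$ be uniform on $S=\{x:x_1\ge1,\ 0\le x_2\le x_1^{-a}\}$, and let $p\propto x_1^{-b}\one_S$. Both densities are bounded and satisfy \eqref{MMP}, and all pseudo-moments of $Q$ are finite. Moreover,
\[
T_\gamma(P,Q)<\infty\iff\gamma<\gamma_0:=\frac{a-1}b,\qquad M_s(Q)<\infty\iff s<s_0:=\frac{a-1}a .
\]
The cubes $A_j=[2j,2j+1)\times[0,1)$, $j\ge1$, have disjoint doubles, with $P(2A_j)\le Cj^{-a-b}$ and $Q(A_j)\ge cj^{-a}$. Apply Lemma~\ref{lem.assouad} to those with $j_0\le j\le2j_0$, where $j_0=\lceil(Cn)^{1/(a+b)}\rceil$. This gives
\[
R_n(P,Q)\ge c\,n^{-(a-1)/(a+b)},\qquad\text{where}\quad\frac{a+b}{a-1}=\frac1{\gamma_0}+\frac1{s_0}.
\]
By Theorem~\ref{th.rates}$(i)$, this exponent is sharp whenever it is at most $r$. For $\beta=1$, $a=3/2$ and $b=1/2$, the pair has density ratio exponent $r=1/2$, yet its risk is at least $cn^{-1/4}$. For $b=0$ we have $P=Q$ and all density ratio exponents, yet the rate exponent tends to zero as $a\downarrow1$.
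\end{example}

Our upper bounds are in expectation, whereas those of \cite{ZH,Z} fail with polynomially small probability. For $\gamma\le r$, this accounts for the logarithm in their one-sample bounds.

\begin{proposition}\label{prop.log}
Let $\gamma,s,K$ be as in Theorem~\ref{th.rates}, let $\tau>0$ and let $m=0$. There is a $c>0$ with the following property. For all large $n$ there is a pair in $\mC$, both of whose members satisfy \eqref{mMP} and \eqref{MMP} with constant $K$, such that every estimator $\tilde f$ has
\[
\sup_{f\in\mH_\beta(F,L)}\mathbb P\Big\{\int(\tilde f-f)^2\,dQ\ge c\Big(\frac{\log n}n\Big)^\gamma\Big\}\ge n^{-\tau}.
\]
\end{proposition}

\section{Outline of the proof}\label{sec.outline}

Given $n$ source observations, the mean squared error of $\wh f(x)$ is at most a constant times
\begin{equation}\label{eq.v}
v(x)=v_n^P(x):=\E\,V(x;X_1,\dots,X_n).
\end{equation}
For a regular design one expects $v\approx(np)^{-r}$. For an arbitrary design this fails pointwise, and for $\beta>1$ the local Gram matrices may be arbitrarily ill-conditioned. We rely instead on two facts that hold for every $P$.

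First, a leave-one-out argument shows that, in a cube of side $h$, the set where $v$ is much larger than $h^{2\beta}$ has little source mass. Second, if $v\le h^{2\beta}$ on a fine enough net of such a cube, then polynomial extrapolation gives $v\le Ct^{2\beta}$ up to any distance $t\ge h$. By the second fact, near a point where $v$ is large, the set where $v$ is small has a hole at every smaller scale. Its volume therefore decays geometrically with the scale. Together, these facts give a partition of $\RR^d$ into cubes $W$ on which
\begin{equation}\label{eq.three}
\sup_{2W}v\le Ch_W^{2\beta},\qquad n\int_{2W}v^{1/r}\,dP\le C|W|,\qquad n\av{p}{\theta}{2W}\le Ch_W^{-(2\beta+d)}.
\end{equation}
Here $C$ and the small exponent $\theta>0$ depend only on $\beta$ and $d$.\\

\noindent\textbf{Upper bounds.} Reverse H\"older inequalities improve themselves to arbitrarily small exponents. As a result, \eqref{mMP} for $P$ and \eqref{aMP} for $Q$ lead to the same inequality,
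\[
Q(W)\le C\av{p}{\theta}{2W}^\gamma\int_{2W}\frac q{p^\gamma}.
\]
With \eqref{eq.three}, this bounds the moment of order $\gamma$ of $nv^{1/r}$ under $Q$. Without a mass condition we use only the middle inequality in \eqref{eq.three}, and H\"older's inequality bounds the moment of order $\gamma_s$. For the target sample the corresponding order is $s$. The function $\Psi$ converts these moment bounds into a bound on the risk.\\

\noindent\textbf{Lower bounds.} A single bump supported in $2A$ shows that $\sup_nn^rR_n\ge c\,Q(A)\av{p}{1}{2A}^{-r}$. If a mass condition fails along a sequence of cubes, we build one partner that makes this quantity unbounded while $T_r$ stays finite. For Theorem~\ref{th.rates}$(i)$, we spread a target mass $u$ over $u^{1-1/s}$ lattice cubes and compress it, inside each cube, into a set of volume $u^{1/s}$. The density ratio exponent only requires $p\approx u^{1/\gamma}$ on that set. Each cube then has source mass $u^{1/\gamma+1/s}=u^{1/\gamma_s}$.

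\section{Conclusion}\label{sec.conclusion}

The density ratio exponent governs the risk as soon as the source has the minimal mass property or the target has the averaged mass property. At the critical exponent $r$, neither condition can be weakened if it is to work for all partners. When both are dropped, the worst-case exponent becomes $\gamma s/(\gamma+s)$. The maximal mass property changes neither rate.

Theorem~\ref{th.char} does not identify the weakest condition for a single exponent $\gamma<r$, nor the weakest condition on the source if only bounded target densities are allowed. Our estimator requires $\beta$, and we have not studied its computation. We do not know whether one can adapt to $\beta$ without loss under these assumptions.

\appendix

\section{Preliminary Results}

\subsection{Consequences of the mass conditions}

The first lemma is a known self-improvement property; see \cite{IN}. We include its short proof.

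\begin{lemma}\label{lem.self}
Let $u$ be a density, $\omega\in\{1,\infty\}$ and $0<\alpha\le1$ with $\alpha<\omega$. Suppose that $\av{u}{\omega}{A}\le K\av{u}{\alpha}{2A}$ whenever $h_A\le1$. Then, for every $\theta>0$, we have $\av{u}{\omega}{A}\le K'\av{u}{\theta}{2A}$ whenever $h_A\le1$, where $K'$ depends only on $K,d,\omega,\alpha,\theta$.
\end{lemma}

\begin{proof}
By Jensen's inequality we may assume $\theta<\alpha$. By rescaling we may assume $h_A=1$. Define $\eta\in(0,1)$ by $1/\alpha=(1-\eta)/\omega+\eta/\theta$. For $i\ge0$, put $A_i=(2-2^{-i})A$ and $\phi_i=\|u\|_{L^\omega(A_i)}$. The hypothesis implies that $u$ is locally in $L^\omega$, so $\sup_i\phi_i<\infty$.

The cube $A_i$ is a union of at most $2^{(i+2)d}$ cubes of side $2^{-i-1}$ whose doubles lie in $A_{i+1}$. Applying the hypothesis to each of them, and then H\"older's inequality, gives
\[
\phi_i\le C^{i+1}\|u\|_{L^\alpha(A_{i+1})}\le C^{i+1}\phi_{i+1}^{1-\eta}\|u\|_{L^\theta(2A)}^\eta
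\]
with $C\ge1$. After $j$ iterations,
\[
\phi_0\le C^{\sum_{i\ge0}(i+1)(1-\eta)^i}\,\phi_j^{(1-\eta)^j}\,\|u\|_{L^\theta(2A)}^{1-(1-\eta)^j}.
\]
Let $j\to\infty$.
\end{proof}

\begin{lemma}\label{lem.key}
Let $\gamma>0$, $\theta\in(0,1]$ and $T_\gamma(P,Q)<\infty$. Suppose that $P$ satisfies \eqref{mMP} or that $Q$ satisfies \eqref{aMP}, with constant $K$. Then, with $C=C(K,d,\gamma,\theta)$,
\[
Q(A)\le C\av{p}{\theta}{2A}^\gamma\int_{2A}\frac q{p^\gamma}\qquad\text{whenever }h_A\le1 .
\]
\end{lemma}

\begin{proof}
We have $q=(q/p^\gamma)p^\gamma$ almost everywhere. In the first case, $Q(A)\le\av{p}{\infty}{A}^\gamma\int_Aq/p^\gamma$, and Lemma~\ref{lem.self} applies to $p$. In the second case, let $1/\alpha=1+\gamma/\theta$. Lemma~\ref{lem.self} and H\"older's inequality give
\[
\av{q}{1}{A}\le C\av{q}{\alpha}{2A}\le C\av{q/p^\gamma}{1}{2A}\av{p}{\theta}{2A}^\gamma .\qedhere
\]
\end{proof}

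\subsection{The pointwise risk under an arbitrary design}

Fix any $P$ and $n\ge1$, and let $v$ be as in \eqref{eq.v}. Up to and including Proposition~\ref{prop.partition}, constants depend only on $\beta$ and $d$. Taking $g\equiv1$ in \eqref{eq.J} gives $J\ge\sum w_i^2+(1-\sum w_i)^2\ge1/(n+1)$. Hence
\[
\frac1{n+1}\le v\le1 .
\]
The next proof uses the leave-one-out leverage argument from linear regression \cite{FW,MVZ}.

\begin{lemma}\label{lem.loo}
Let $C_1=4d^\beta\dim\Pi$. If a Borel set $E$ lies in a cube of side $h$, and $v\ge C_1h^{2\beta}$ on $E$, then $n\int_Ev\,dP\le C_1$.
\end{lemma}

\begin{proof}
Draw $X_1,\dots,X_{n+1}$ independently from $P$. Let $I=\{i:X_i\in E\}$ and $N=\#I$. Let $H$ be the orthogonal projection of $\RR^I$ onto $\{(\pi(X_i))_{i\in I}:\pi\in\Pi\}$. Write $V_i$ for the value of $V$ at $X_i$ based on the other $n$ points.

Suppose that $i\in I$ and $H_{ii}\le1/2$. Put $w_j=H_{ij}/(1-H_{ii})$ for $j\in I\setminus\{i\}$, and $w_j=0$ for the remaining points. Then $\sum_jw_j\pi(X_j)=\pi(X_i)$ for all $\pi\in\Pi$. Since $\sum_jH_{ij}^2=H_{ii}$, we also have $\sum_jw_j^2=H_{ii}/(1-H_{ii})\le2H_{ii}$. Expanding $g\in\mH_\beta(1,1)$ at $X_i$ and using the Cauchy--Schwarz inequality,
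\[
\Big(g(X_i)-\sum_jw_jg(X_j)\Big)^2\le d^\beta h^{2\beta}\Big(\sum_j|w_j|\Big)^2\le2H_{ii}\,d^\beta h^{2\beta}N .
\]
Thus $V_i\le2d^\beta H_{ii}(1+h^{2\beta}N)$. This also holds if $H_{ii}>1/2$, because $V_i\le1$.

Sum over $i\in I$, use $\operatorname{tr}H\le\dim\Pi$, and take expectations. By exchangeability,
\[
(n+1)\int_Ev\,dP\le\frac{C_1}2\big(1+h^{2\beta}(n+1)P(E)\big)\le\frac{C_1}2+\frac{n+1}2\int_Ev\,dP .
\]
Rearranging proves the claim.
\end{proof}

All norms on $\Pi$ are equivalent. We can therefore fix a power of two $b\ge2$ such that every $\pi\in\Pi$ varies by at most $\frac12\sup_{[0,1]^d}|\pi|$ on each subcube of $[0,1]^d$ of side $1/b$. Call a dyadic cube $A$ \emph{full} if each of its $b^d$ dyadic subcubes of side $h_A/b$ contains a point where $v\le h_A^{2\beta}$. Let $\operatorname{dist}_\infty$ denote distance in the maximum norm.

\begin{lemma}\label{lem.extrap}
If $A$ is full, then $v(x)\le C\,(h_A+\operatorname{dist}_\infty(x,A))^{2\beta}$ for all $x\in\RR^d$.
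\end{lemma}

\begin{proof}
Put $h=h_A$ and $t=h+\operatorname{dist}_\infty(x,A)$. In each of the $b^d$ subcubes, pick a point $y_j$ with $v(y_j)\le h^{2\beta}$. By scaling and the choice of $b$, every $\pi\in\Pi$ satisfies
\[
|\pi(x)|\le C(t/h)^\ell\sup_A|\pi|\le2C(t/h)^\ell\max_j|\pi(y_j)| .
\]
By the Hahn--Banach theorem, there are deterministic numbers $c_j$ such that $\pi(x)=\sum_jc_j\pi(y_j)$ for all $\pi\in\Pi$ and $\sum_j|c_j|\le C(t/h)^\ell\le C(t/h)^\beta$. Expanding $g\in\mH_\beta(1,1)$ at $y_1$ gives
\[
\Big|g(x)-\sum_jc_jg(y_j)\Big|\le\|x-y_1\|^\beta+\sum_j|c_j|\,\|y_j-y_1\|^\beta\le Ct^\beta .
\]
Now insert the weights $\sum_jc_jw(y_j;z)$ in \eqref{eq.J}. The quantity $J^{1/2}$ is a seminorm of the pair formed by the weight vector and the error functional. The triangle inequality therefore yields
\[
V(x;z)^{1/2}\le\sum_j|c_j|\,V(y_j;z)^{1/2}+Ct^\beta .
\]
By Minkowski's inequality, $v(x)^{1/2}\le\sum_j|c_j|h^\beta+Ct^\beta\le Ct^\beta$.
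\end{proof}

\begin{proposition}\label{prop.partition}
There are $\theta\in(0,1)$ and $C$, depending only on $\beta$ and $d$, with the following property. For every $P$ and $n\ge1$, there is a partition $\mW$ of $\RR^d$ into dyadic cubes of side at most $1$ such that $\sum_{W\in\mW}\one_{2W}\le C$ and every $W\in\mW$ satisfies \eqref{eq.three}.
\end{proposition}

\begin{proof}
\emph{Step 1: the partition.} We use a Whitney construction. Let
\[
\varrho(x):=1\wedge\inf\{h_A+\operatorname{dist}_\infty(x,A):A\text{ full}\}.
\]
This function is $1$-Lipschitz for the maximum norm. It is bounded away from zero, because a full cube has $h_A^{2\beta}\ge1/(n+1)$. Lemma~\ref{lem.extrap} and $v\le1$ give $v\le C\varrho^{2\beta}$.

Let $\mW$ consist of the maximal dyadic cubes $W$ with $4h_W\le\inf_W\varrho$. These cubes partition $\RR^d$. By maximality, the parent of $W$ contains a point where $\varrho<8h_W$. The Lipschitz property then gives
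\begin{equation}\label{eq.whitney}
3h_W\le\varrho\le11h_W\quad\text{on }2W .
\end{equation}
This proves the first inequality in \eqref{eq.three}. It also shows that the cubes $W$ whose doubles contain a given point have at most two different sides, so the overlap is bounded. Finally, $2W$ contains no full cube $A$, since on such a cube we would have $\varrho\le h_A\le2h_W$.

\emph{Step 2: the set where $v$ is small.} Fix $W\in\mW$ and put $h_i=b^{-i}h_W/2$ for $i\ge-1$. The cube $2W$ is a union of $4^d$ dyadic cubes of side $h_0$. For $i\ge0$, let $\mA_i$ be the family of dyadic cubes of side $h_i$ in $2W$ that meet $\{v\le h_i^{2\beta}\}$. Each member of $\mA_{i+1}$ lies in a member of $\mA_i$. No member of $\mA_i$ is full, so each contains at most $b^d-1$ members of $\mA_{i+1}$. With $\lambda=1-b^{-d}$, it follows that
\begin{equation}\label{eq.porous}
\sum_{A\in\mA_i}|A|\le\lambda^i|2W| .
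\end{equation}
Since $v>0$, the cube $2W$ is partitioned by the layers
\[
E_{-1}=2W\cap\{v>h_0^{2\beta}\},\qquad E_i=2W\cap\{h_{i+1}^{2\beta}<v\le h_i^{2\beta}\},\quad i\ge0 .
\]
For every $i\ge-1$ we have $h_{i+1}^{2\beta}<v\le Ch_i^{2\beta}$ on $E_i$. The layer $E_i$ is covered by $\mA_i$ if $i\ge0$, and by $2W$ if $i=-1$. After subdividing these cubes and using \eqref{eq.porous}, we can cover $E_i$ by at most $C\lambda^i|W|h_i^{-d}$ cubes of side at most $C_1^{-1/(2\beta)}h_{i+1}$.

\emph{Step 3: the second inequality.} Lemma~\ref{lem.loo} applies to the part of $E_i$ in each of these cubes. Also $v^{1/r-1}=v^{d/(2\beta)}\le Ch_i^d$ on $E_i$. Hence
\[
n\int_{2W}v^{1/r}\,dP\le C\sum_{i\ge-1}h_i^d\;n\int_{E_i}v\,dP\le C\sum_{i\ge-1}\lambda^i|W|\le C|W| .
\]

\emph{Step 4: the third inequality.} Choose $\kappa>0$ with $\lambda b^{2\beta\kappa}<1$. Since $|E_i|\le C\lambda^i|W|$,
\[
\int_{2W}v^{-\kappa}\le C|W|\sum_{i\ge-1}\lambda^ih_{i+1}^{-2\beta\kappa}\le C|W|\,h_W^{-2\beta\kappa}.
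\]
Define $\theta$ by $1/\theta=1+1/(r\kappa)$. H\"older's inequality and Step 3 give
\[
n\av{p}{\theta}{2W}\le\av{npv^{1/r}}{1}{2W}\,\av{v^{-1/r}}{r\kappa}{2W}\le Ch_W^{-2\beta/r}=Ch_W^{-(2\beta+d)}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor.moments}
Let $n\ge1$ and $v=v_n^P$.
\begin{enumerate}
\item[$(i)$] For every $P$ and every lattice cube $U$, we have $n\int_Uv^{1/r}\,dP\le C(\beta,d)$.
\item[$(ii)$] If $P$ satisfies \eqref{mMP} or $Q$ satisfies \eqref{aMP}, with constant $K$, then for every $\gamma>0$,
\[
\int(nv^{1/r})^\gamma\,dQ\le C(\beta,d,\gamma,K)\,T_\gamma(P,Q).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $(i)$, sum the second inequality of \eqref{eq.three} over the cubes $W\subseteq U$. For $(ii)$, we may assume $T_\gamma(P,Q)<\infty$. The first and third inequalities of \eqref{eq.three} and Lemma~\ref{lem.key} give
\[
\int_W(nv^{1/r})^\gamma\,dQ\le C\big(nh_W^{2\beta+d}\big)^\gamma Q(W)\le C\big(nh_W^{2\beta+d}\av{p}{\theta}{2W}\big)^\gamma\int_{2W}\frac q{p^\gamma}\le C\int_{2W}\frac q{p^\gamma}.
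\]
Sum over $\mW$ and use the bounded overlap.
\end{proof}

\subsection{A lower bound from disjoint cubes}

The following is Assouad's argument in the form that we need.

\begin{lemma}\label{lem.assouad}
Let $A_1,\dots,A_N$ be cubes of side $h\le1$ with disjoint doubles. Suppose that $h^{2\beta}\big(nP(2A_j)+mQ(2A_j)\big)\le1$ for all $j$. Then, with $c=c(\beta,d,F,L,\sigma)>0$,
\[
R_{n,m}(P,Q)\ge c\,h^{2\beta}\sum_jQ(A_j).
\]
\end{lemma}

\begin{proof}
Fix a smooth $\varphi\colon\RR^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Let $x_j$ be the centre of $A_j$. For $\omega\in\{0,1\}^N$, put
\[
f_\omega(x)=c_0h^\beta\sum_j\omega_j\,\varphi\big((x-x_j)/h\big).
\]
The derivatives of $f_\omega$ of order $\ell$ are bounded by $Cc_0h^{\beta-\ell}$ and are Lipschitz with constant $Cc_0h^{\beta-\ell-1}$. They are therefore $(\beta-\ell)$-H\"older with constant $Cc_0$. So $f_\omega\in\mH_\beta(F,L)$ for a small enough $c_0\le\sigma$.

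If $\omega$ and $\omega'$ differ only in coordinate $j$, the Kullback--Leibler divergence between the two laws of the data is at most $c_0^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Moreover, any $\tilde f$ satisfies
\[
\int_{A_j}(\tilde f-f_\omega)^2\,dQ+\int_{A_j}(\tilde f-f_{\omega'})^2\,dQ\ge\tfrac12c_0^2h^{2\beta}Q(A_j).
\]
The two expected losses on $A_j$ thus add up to at least $\frac14c_0^2h^{2\beta}Q(A_j)$. Averaging over $\omega$ and summing over $j$ proves the claim with $c=c_0^2/8$.
\end{proof}

\section{Proofs of the main results}

Conditionally on the covariates, $\wh f(x)$ has variance $\sigma^2\sum w_i^2$, and $f/(F\vee L)\in\mH_\beta(1,1)$. Therefore
\begin{equation}\label{eq.risk}
\wh R_{n,m}(P,Q)\le(\sigma\vee F\vee L)^2\int\bar v\,dQ,\qquad\bar v(x):=\E\,V(x;X_1,\dots,X_{n+m})\in(0,1].
\end{equation}
Adding points cannot increase $V$. Hence $\bar v\le v_n^P$ if $n\ge1$, and $\bar v\le v_m^Q$ if $m\ge1$.

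\subsection{Necessary and sufficient mass conditions}

\begin{proof}[Proof of Theorem~\ref{th.char}]
For $\gamma\le r$ we have $v\le v^{\gamma/r}$. So in both parts, (a) implies (b) by \eqref{eq.risk} and Corollary~\ref{cor.moments}$(ii)$. Clearly (b) implies (c). It remains to show that (c) fails when (a) does.

Let $A$ be a cube of side $h\le1$ with $P(2A)>0$. The number $1/(h^{2\beta}P(2A))$ is at least $1$, so its integer part $n$ is at least half of it. Apply Lemma~\ref{lem.assouad} to $A$ with this $n$. Since $2\beta(1-r)=dr$, we obtain
\begin{equation}\label{eq.test}
\sup_{n\ge1}n^rR_n(P,Q)\ge c\,\frac{h^{dr}Q(A)}{P(2A)^r}\ge c\,\frac{Q(A)}{\av{p}{1}{2A}^r}.
\end{equation}
As $R_n\le F^2$, it is enough to find a partner with $T_r<\infty$ for which the right-hand side is unbounded in $A$.

$(i)$ Suppose that $P$ violates \eqref{mMP}. For each $i\ge1$ there is a cube $A_i$ of side at most $1$ with
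\[
\av{p}{\infty}{A_i}>\lambda_i:=4^{i/r}\av{p}{1}{2A_i}.
\]
Then $0<\lambda_i\le\|p\|_\infty$, and $E_i=A_i\cap\{p>\lambda_i\}$ has positive measure. Define
\[
q=\frac1Z\sum_{i\ge1}2^{-i}\lambda_i^r\,\frac{\one_{E_i}}{|E_i|},\qquad Z=\sum_{i\ge1}2^{-i}\lambda_i^r\in(0,\infty).
\]
This is a density with $T_r(P,Q)\le1/Z$. On the other hand, $Q(A_i)\av{p}{1}{2A_i}^{-r}\ge2^i/Z\to\infty$.

$(ii)$ Suppose that $Q$ violates \eqref{aMP}, and let $\alpha=1/(1+r)$. By Lemma~\ref{lem.self}, the inequality $\av{q}{1}{A}\le K\av{q}{\alpha}{2A}$ cannot hold for all cubes of side at most $1$, whatever $K$ is. So for each $i\ge1$ there is a cube $A_i$ of side $h_i\le1$ with $\av{q}{1}{A_i}>4^i\av{q}{\alpha}{2A_i}$. With $I_i=\int_{2A_i}q^\alpha>0$, this gives
\begin{equation}\label{eq.badcube}
h_i^{dr}Q(A_i)\ge2^{-d(1+r)}\,4^iI_i^{1+r}.
\end{equation}
Put
\[
G=1+\sum_{i\ge1}\frac{\one_{2A_i}}{2^iI_i},\qquad p=\frac{q^\alpha G^{-1/r}}Z,\qquad Z=\int q^\alpha G^{-1/r}.
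\]
We have $\int q^\alpha G=\int q^\alpha+1<\infty$, so $G$ is finite almost everywhere on $\{q>0\}$. It follows that $0<Z<\infty$, and that $p$ is a bounded density which is positive almost everywhere on $\{q>0\}$. Since $1-\alpha r=\alpha$,
\[
T_r(P,Q)=Z^r\int q^\alpha G<\infty .
\]
On $2A_i$ we have $G\ge(2^iI_i)^{-1}$. Hence $0<P(2A_i)^r\le Z^{-r}2^iI_i^{1+r}$. By \eqref{eq.badcube}, the right-hand side of \eqref{eq.test} at $A_i$ is at least $cZ^r2^i\to\infty$.
\end{proof}

\subsection{Two-sample rates}

\begin{proof}[Proof of Theorem~\ref{th.rates}, upper bounds]
Let $a>0$ and $e\in(0,1]$. Taking $t=\bar v(x)^{1/r}$ in the definition of $\Psi_{a,e}$ and integrating gives
\begin{equation}\label{eq.convert}
\int\bar v\,dQ\le\Psi_{a,e}(n,m)\Big(1+\int(n\bar v^{1/r})^a\,dQ+\int(m\bar v^{1/r})^e\,dQ\Big).
\end{equation}
By \eqref{eq.risk}, it suffices to bound the two integrals on the right by constants. Each vanishes if its sample size is zero. For the second one, H\"older's inequality and Corollary~\ref{cor.moments}$(i)$, applied to $Q$, yield
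\begin{equation}\label{eq.target}
\int(m\bar v^{1/r})^e\,dQ\le\sum_{U:\,Q(U)>0}\Big(m\int_U(v_m^Q)^{1/r}\,dQ\Big)^eQ(U)^{1-e}\le CM_e(Q).
\end{equation}

$(i)$ Take $a=\gamma_s$ and $e=s$, and write $v=v_n^P$. Then \eqref{eq.target} is at most $CK$. Since $a/\gamma+a/s=1$ and $q\le K$, we have almost everywhere
\[
(nv^{1/r})^aq=(nv^{1/r}p)^a\Big(\frac q{p^\gamma}\Big)^{a/\gamma}q^{a/s}\le K^a(nv^{1/r}p)^a\Big(\frac q{p^\gamma}\Big)^{a/\gamma}q^{a(1-s)/s}.
\]
The exponents $a$, $a/\gamma$ and $a(1-s)/s$ add up to $1$. Apply H\"older's inequality on each lattice cube, then Corollary~\ref{cor.moments}$(i)$, and then H\"older's inequality for sums:
\[
\int(nv^{1/r})^a\,dQ\le C\sum_{U:\,Q(U)>0}\Big(\int_U\frac q{p^\gamma}\Big)^{a/\gamma}\big(Q(U)^{1-s}\big)^{a/s}\le C\,T_\gamma(P,Q)^{a/\gamma}M_s(Q)^{a/s}\le CK .
\]

$(ii)$ Take $a=\gamma$ and $e=s_\gamma$. Corollary~\ref{cor.moments}$(ii)$ bounds the first integral in \eqref{eq.convert}. If $s_\gamma=s$, then \eqref{eq.target} is at most $CK$. Otherwise $1-s_\gamma=1/(1+\gamma)$. Lemma~\ref{lem.key} with $\theta=1$ and H\"older's inequality then give
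\[
M_{s_\gamma}(Q)\le C\sum_UP(2U)^{\gamma/(1+\gamma)}\Big(\int_{2U}\frac q{p^\gamma}\Big)^{1/(1+\gamma)}\le CK^{1/(1+\gamma)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.rates}, lower bounds]
Since $M_s\le M_{s_\gamma}$, in part $(ii)$ we may replace $s$ by $s_\gamma$. So we assume there that $s\ge\gamma/(1+\gamma)$. Let $a=\gamma_s$ in part $(i)$ and $a=\gamma$ in part $(ii)$. Fix $t\in(0,1]$ and put
\[
u=\min\{1,(nt)^{-a},(mt)^{-s}\},\qquad
\delta=\begin{cases}u^{1/s}&\text{in part }(i),\\1&\text{in part }(ii).\end{cases}
\]
In both parts,
\begin{equation}\label{eq.budget}
\delta u^{1/\gamma}=u^{1/a},\qquad ntu^{1/a}\le1,\qquad mtu^{1/s}\le1 .
\end{equation}
It suffices to construct an admissible pair with $R_{n,m}\ge ct^ru$, and then to take the supremum over $t$.

\emph{The pair.} Let $N=\lceil u^{1-1/s}\rceil$, so that $u\le Nu^{1/s}\le2u$. Take lattice cubes $U_0,\dots,U_N$ at mutual distance at least $3$ in the maximum norm. Define $h$ by $1/(2h)=\lceil t^{-1/(2\beta+d)}\rceil$, so that
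\[
(2h)^{2\beta+d}\le t\le(4h)^{2\beta+d}.
\]
Divide $U_1,\dots,U_N$ into cells of side $2h$, and write each cell as $2A$. In each cell, take the concentric cube that occupies a fraction $\delta$ of its volume. Let $E$ be the union of these cubes, so that $|E|=N\delta$. Set
\[
p=\tfrac14u^{1/\gamma}\one_E+p_0\one_{U_0},\qquad q=\tfrac14u^{1/s}\delta^{-1}\one_E+q_0\one_{U_0},
\]
where $p_0$ and $q_0$ are normalising constants.

\emph{Admissibility.} We have $Q(E)=Nu^{1/s}/4\in[u/4,u/2]$. Also $P(E)\le\frac12\delta u^{1-1/s+1/\gamma}\le\frac12$, where in part $(ii)$ we use $s\ge\gamma/(1+\gamma)$. Thus $p_0,q_0\in[\frac12,1]$, and both densities are at most $1$. Furthermore,
\[
T_\gamma(P,Q)\le2^\gamma+4^\gamma Q(E)/u\le K,\qquad M_s(Q)\le1+Nu^{(1-s)/s}\le3\le K .
\]
A ball of radius at most $1$ centred in the support meets only one $U_j$, on which each density takes a single non-zero value. So both densities satisfy \eqref{MMP} with constant $2^d$. In part $(ii)$ the densities are constant on each $U_j$. A cube $A'$ of side at most $1$ meets at most one $U_j$, and then $|2A'\cap U_j|\ge(h_{A'}/2)^d$. So in that part both densities also satisfy \eqref{mMP} with constant $4^d$.

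\emph{The risk.} By \eqref{eq.budget}, each cell $2A$ satisfies
\[
h^{2\beta}\big(nP(2A)+mQ(2A)\big)=\tfrac14h^{2\beta}(2h)^d\big(nu^{1/a}+mu^{1/s}\big)\le1 .
\]
The cubes $A$ and $E\cap2A$ are concentric, so $Q(A)\ge2^{-d}Q(2A)$. Lemma~\ref{lem.assouad} now gives $R_{n,m}(P,Q)\ge ch^{2\beta}Q(E)\ge ct^ru$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.log}]
Let $\delta=\tau\log n/(4n)$, with $n$ so large that $0<\delta\le1/2$. Take $U_0$ and $U_1$ as above. Let $P$ and $Q$ be supported on $U_0\cup U_1$ and uniform on each cube, with $P(U_1)=\delta$ and $Q(U_1)=\delta^\gamma$. Then $T_\gamma\le1+2^\gamma$ and $M_s\le2$, and the mass properties hold as in the previous proof.

Let $f_0=0$, and let $f_1$ be the bump of Lemma~\ref{lem.assouad} for the cube $U_1$. It equals $c_0$ on $U_1$ and vanishes on $U_0$. With probability $(1-\delta)^n\ge n^{-\tau/2}$, no covariate falls in $U_1$. On this event the data have the same law under $f_0$ and $f_1$. Since $\int(f_1-f_0)^2\,dQ=c_0^2\delta^\gamma$, any output has loss at least $c_0^2\delta^\gamma/4$ for one of the two functions. So for one of them this loss occurs with probability at least $n^{-\tau/2}/2$, which exceeds $n^{-\tau}$ for large $n$.
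\end{proof}

\end{document}
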